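# Universal Sampling of Correlated Gaussian Signals in Strong Noise: A Rate Factor of 3/2 Suffices, and Is Necessary for Square Ensembles

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ahmed and Shamshad acquire $M$ correlated signals of $W$ samples each through one column sketch and one row sketch. We ask how much any other non-adaptive linear sampler can gain over this architecture when the source powers are unknown at design time. We consider a fixed number of Gaussian sources, with $M/W\to\gamma\in(0,\infty)$, a budget $W\ll N_0\ll W^2$, and white Gaussian noise of variance $N_0/W$. The decoder knows the powers. We call a sampler universal if, for every fixed list of powers, it is asymptotically as accurate as the best $N_0$-sample design tuned to that list.**

**When $\gamma=1$, the two-sketch architecture needs exactly $2N_0$ samples to be universal, to leading order. We add a third branch that makes it universal with $\frac32N_0$ samples for every $\gamma$. No linear sampler can use fewer when $\gamma=1$, and none can use fewer than $\frac54N_0$ for any $\gamma$. These bounds follow from an exact trade-off between weak and strong sources that holds at every aspect ratio.**

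## I. Introduction

This paper determines how many samples are lost when a sampler for correlated signals is built before the strengths of the sources are known. We start from the architecture of Ahmed and Shamshad [1], [2]. It measures the column space and the row space of an $M\times W$ signal matrix in two separate branches. Earlier architectures spread their measurements over the whole matrix [3]. The guarantee in [1] involves unspecified constants and logarithmic factors, so it does not say which use of a sample is better.

The answer depends on the source. A column-space sample gives information about the mixing vectors however weak the source is, but it gives almost none about the waveforms. A row-space sample does the reverse. A sample from an evenly spread design informs both factors, but only once both are already partly known. Weak sources therefore favor two sketches, and strong sources favor spreading. An array usually has to serve both.

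In a Gaussian model with strong noise, we show that no linear sampler escapes this conflict. One might hope that dense mixing across sensors and time serves both purposes at once. It does not. The best trade-off between very weak and very strong sources is attained by adding a commutator to the two sketches. The commutator switches a small bank of ADCs through the sensors in groups.

Giving each branch a third of the samples matches every tuned competitor, at every power, with 50% more samples. For square ensembles this overhead is the least possible, and the overhead of the two-branch architecture is 100%.

Sections II and III give the model and the samplers, and Section IV gives the decoder. Section V attaches two parameters to an arbitrary sampler. The theorems are stated in Section VI and proved in Section VII. Section VIII discusses earlier work.

## II. Signal Model

As in [1], $H\in\mathbb R^{M\times W}$ holds the Nyquist-rate samples of the ensemble. We take
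$$H=X+\sigma G,\qquad X=U\Lambda^{1/2}V^T=\sum_{r=1}^R\sqrt{\lambda_r}\,u_rv_r^T .$$
The entries of $U,V,G$ are independent standard Gaussians. The powers are $\lambda_1\ge\dots\ge\lambda_R>0$, and $\Lambda=\operatorname{diag}(\lambda_r)$. All limits are taken as $W\to\infty$, with
$$M/W\to\gamma\in(0,\infty),\qquad \sigma\to\infty,\qquad\sigma^2=o(W),\qquad R,\Lambda\text{ fixed}.\tag{1}$$

The reference budget is $N_0=\sigma^2W$. At this budget a source of constant power can be recovered in part but not in full. Condition (1) says that $N_0$ lies well between the number of unknowns and the Nyquist count. The sampling theorem of [1] also has $N/W\to\infty$ when $M\asymp W$.

A *sampler* $\mathcal A$ consists, for each $W$, of $N$ fixed linear functionals of $H$. We may take them orthonormal and write
$$Y_i=\sigma^{-1}\langle B_i,H\rangle,\qquad \langle B_i,B_j\rangle=\mathbf 1_{i=j}.$$
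The *rate* of $\mathcal A$ is $\tau=\lim N/N_0$. Its *distortion* is that of the best decoder:
$$D(\mathcal A,\Lambda)=\frac1{MW}\,\mathbb E\,\|X-\mathbb E[X\mid Y]\|_F^2 .$$
A randomly drawn sampler is judged by its realization. We do not average over the draw.

**Definition.** A sampler $\mathcal A$ is *universal* if, for every $\Lambda$ and every sampler $\mathcal B$ of rate 1,
$$\limsup\,[D(\mathcal A,\Lambda)-D(\mathcal B,\Lambda)]\le0 .$$
The competitor $\mathcal B$ may depend on $\Lambda$, but $\mathcal A$ may not.

Throughout, $f(s)=s/(1+s)$ and $f(\infty)=1$.

## III. System in Discrete Form

The *two-branch sampler* of [1] records $H\Phi_1^T$ and $\Phi_2H$, where $\Phi_1$ has rank $\Omega$ and $\Phi_2$ has rank $\Delta$. The law of $(X,G)$ is invariant under left and right rotations. Hence this sampler has the same distortion as one that records the first $\Omega$ columns and the first $\Delta$ rows of $H$. We use this coordinate form.

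Fix $\alpha,\beta>0$ and $\theta\ge0$, and put
$$\Omega=\lfloor\alpha N_0/M\rfloor,\quad\Delta=\lfloor\beta N_0/W\rfloor,\quad K=\lfloor\theta N_0/W\rfloor,\quad L=\lfloor\theta N_0/M\rfloor .$$
Partition
$$H=\begin{pmatrix}H_0&H_2\\H_1&H_3\end{pmatrix},\qquad H_0\in\mathbb R^{\Delta\times\Omega}.$$

The *three-branch sampler* $(\alpha,\beta,\theta)$ records $H_0,H_1,H_2$. It also records as many disjoint $K\times L$ *tiles* as fit along the diagonal of $H_3$. The tiles are the output of a commutator that connects $K$ ADCs to successive groups of sensors for $L$ samples each. When $\theta>0$, the tiles meet all but $o(W)$ rows and columns. When $\theta=0$, this is the two-branch sampler.

The rate is $\alpha+\beta+\theta$. Given these three constants, the design depends only on $M$, $W$ and $N_0$.

Its accuracy for a source of power $\lambda$ is governed by the equations
$$x=f\big(\lambda(\alpha+\theta y)/\gamma\big),\qquad y=f\big(\lambda(\beta+\theta x)\big).\tag{2}$$
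Substituting the second into the first gives an increasing concave map of $[0,1]$ into $(0,1)$. So (2) has a unique solution $(x(\lambda),y(\lambda))$, which is continuous in all parameters. As $\alpha$ grows, $x$ increases strictly and $y$ does not decrease.

## IV. Recovery Algorithm: SVDs and Linear Systems

The decoder has three steps.

1. Let $\hat V_0$ be $\sqrt\Omega$ times the top $R$ right singular vectors of $H_1$. Let $\hat U_0$ be $\sqrt\Delta$ times the top $R$ left singular vectors of $H_2$. Then multiply $\hat U_0$ on the right by the orthogonal polar factor of $\hat U_0^TH_0\hat V_0$.

2. Form $\tilde U=\sigma^{-2}H_1\hat V_0\Lambda^{1/2}$ and $\tilde V=\sigma^{-2}H_2^T\hat U_0\Lambda^{1/2}$.

3. For each tile and each source $r$, let $\Theta$ be $\sigma^{-2}$ times the tile. Let $\tilde u,\tilde v$ be the corresponding parts of the $r$th columns of $\tilde U,\tilde V$. Solve
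$$\begin{pmatrix}pI&-\sqrt{\lambda_r}\,\Theta\\-\sqrt{\lambda_r}\,\Theta^T&qI\end{pmatrix}\binom{\hat u}{\hat v}=\binom{\tilde u}{\tilde v},\tag{3}$$
where $p=1+\lambda_r(\alpha+\theta)/\gamma$ and $q=1+\lambda_r(\beta+\theta)$. If the matrix has no inverse of norm at most a large constant $C_0$, return zero. If $\theta=0$, take $\hat u=\tilde u/p$ and $\hat v=\tilde v/q$ on all rows and columns of $H_3$.

Assemble the solutions into $\hat U$ and $\hat V$, with zeros elsewhere, and output $\hat X=\hat U\Lambda^{1/2}\hat V^T$. For exceptional values of $\Lambda$, identified in the proof, the decoder first discards a small fraction of the $\Omega$ columns.

## V. Concentration of a Sampler

Two parameters measure how far an arbitrary sampler acts like a pair of sketches. Define
$$\mathcal S_u(P)=\sigma^{-2}\sum_iB_iPB_i^T,\qquad\mathcal S_v(P)=\sigma^{-2}\sum_iB_i^TPB_i .$$
Rotate the rows and columns so that $\mathcal S_u(I)$ and $\mathcal S_v(I)$ are diagonal. Call their entries $d_m$ and $d'_n$ the *loads*. They are the row and column sums of
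$$p_{mn}=\sigma^{-2}\sum_iB_i[m,n]^2 .$$

Let $\pi_W$ be the measure on the compact square $[0,\infty]^2$ that puts mass $p_{mn}/W$ at $(d_m,d'_n)$. Its total mass tends to $\tau$. Fix a subsequence along which $\pi_W$ converges weakly to a measure $\pi$, and put
$$\alpha=\pi\{d<\infty,\ d'=\infty\},\qquad\beta=\pi\{d=\infty,\ d'<\infty\}.\tag{4}$$
Thus $\alpha$ is the rate spent on pairs of an ordinary row and a very heavily loaded column, and $\beta$ is the reverse. Clearly $\alpha+\beta\le\tau$.

In a three-branch sampler, the first $\Omega$ columns and the first $\Delta$ rows have loads $M/\sigma^2$ and $W/\sigma^2$, which tend to infinity. All other loads are bounded. So (4) returns its own $\alpha$ and $\beta$. For the same reason, every two-branch sampler has $\alpha+\beta=\tau$. A sampler with bounded loads has $\alpha=\beta=0$.

## VI. Sampling Theorems

**Theorem 1.** *Assume (1).*

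*(a) The three-branch sampler $(\frac12,\frac12,\frac12)$, of rate $\frac32$, is universal.*

*(b) Every universal sampler has rate*
$$\tau\ge\max\Big\{\frac54,\ 1+\frac{\sqrt\gamma}{1+\gamma}\Big\}.$$

*(c) The two-branch sampler $(1,1,0)$, of rate 2, is universal. Every universal two-branch sampler has rate*
$$\tau\ge1+\frac{2\sqrt\gamma}{1+\gamma}.$$

*In particular, for $\gamma=1$ the least universal rate is $\frac32$ among all samplers and $2$ among two-branch samplers.*

The lower bounds come from the following trade-off. For equal powers, let
$$\rho(\lambda)=\liminf_W\Big[1-\frac{D(\mathcal A,\lambda I)}{R\lambda}\Big]$$
be the fraction of the signal energy that is recovered.

**Theorem 2.** *Assume (1). Every sampler of rate $\tau$, with parameters $\alpha,\beta$ as in (4), satisfies*
$$\limsup_{\lambda\to0}\frac{\rho(\lambda)}{\lambda^2}\le\frac{\alpha\beta}\gamma,\qquad\liminf_{\lambda\to\infty}\lambda\,(1-\rho(\lambda))\ge\frac\gamma{\tau-\beta}+\frac1{\tau-\alpha},\tag{5}$$
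*where $1/0=\infty$. For all $\alpha,\beta>0$ with $\alpha+\beta\le\tau$, the three-branch sampler $(\alpha,\beta,\tau-\alpha-\beta)$ attains equality in both.*

Since $\alpha\beta\le\tau^2/4$, the architecture of [1] with an equal split is optimal in the weak-source limit. No sampler of lower rate is as accurate as it at all powers. A sampler with bounded loads, by contrast, is not universal at any rate.

## VII. Proofs of Theorems 1 and 2

### A. A lower bound for every sampler

**Lemma 1.** *Fix $\epsilon>0$ and any sampler. For each $r$ there are matrices $0\prec Q_u,Q_v\prec I$ with*
$$Q_u=f\big(\epsilon I+\lambda_r\mathcal S_u(Q_v)\big),\qquad Q_v=f\big(\epsilon I+\lambda_r\mathcal S_v(Q_u)\big).\tag{6}$$
*Put $\bar x_r=\operatorname{tr}Q_u/M$ and $\bar y_r=\operatorname{tr}Q_v/W$. Then*
$$D(\mathcal A,\Lambda)\ge\sum_r\lambda_r(1-\bar x_r\bar y_r)-o(1).$$
*The last term tends to zero as $\sigma\to\infty$, at a speed depending only on $\Lambda$ and $\epsilon$.*

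*Proof.* The function $f$ is operator monotone. Iterating (6) from the identity therefore gives a decreasing sequence, whose limit is a solution.

For each entry of $X$, we will construct a random variable that has nearly the same conditional mean given $Y$ and has a small second moment. Fix an integer $d\ge1$. Constants in $O(\cdot)$ depend only on $\Lambda,\epsilon,d$.

*Step 1: the fixed point.* Fix $r$, and write
$$w=\binom{u_r}{v_r},\qquad A_i=\frac{\sqrt{\lambda_r}}\sigma\begin{pmatrix}0&B_i\\B_i^T&0\end{pmatrix},\qquad Q=\begin{pmatrix}Q_u&0\\0&Q_v\end{pmatrix}.$$
Put $\Gamma=I-Q$, $J_i=A_i\Gamma$ and $\mathcal T(P)=\sum_iJ_i^TPJ_i$. Equation (6) says that $\Gamma^{-1}=(1+\epsilon)I+\sum_iA_iQA_i$. Hence
$$\mathcal T(Q)=\Gamma-(1+\epsilon)\Gamma^2\preceq Q-Q^2\preceq\frac Q{1+\epsilon}.$$
Also $I\preceq(1+\epsilon^{-1})Q$. It follows that
$$\mathcal T^k(I)\preceq\eta_kI,\qquad \eta_k=\epsilon^{-1}(1+\epsilon)^{1-k}.$$
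By Cauchy–Schwarz, $\|\mathcal T(P)\|\le\|P\|/\epsilon$ for every matrix $P$.

Set $P_k=Q$ for $k<d$ and $P_d=I$. Telescoping $Q^2\preceq Q-\mathcal T(Q)$ gives
$$\Sigma:=\sum_{k=0}^d\mathcal T^k(P_k^2)\preceq Q+\eta_dI.\tag{7}$$
The matrix $\Sigma$ is block diagonal.

The only property of the sampler that we use is the orthonormality of the $B_i$. With $\nu=\sqrt{2\lambda_r}/\sigma$, it gives
$$\Big\|\sum_ic_iJ_i\Big\|_F\le\nu|c|,\qquad\sum_i\langle J_i,C\rangle^2\le\nu^2\|C\|_F^2.\tag{8}$$

*Step 2: Hermite calculus.* The variables $z_i=\langle B_i,G\rangle$ are independent standard Gaussians. Write $\partial_i=\partial/\partial z_i$ and $\delta_i=z_i-\partial_i$. The operators $\delta_i$ commute with each other, $\delta_i$ is the adjoint of $\partial_i$, and
$$\mathbb E[\delta_i\phi\,\delta_j\psi]=\mathbf 1_{i=j}\mathbb E[\phi\psi]+\mathbb E[\partial_j\phi\,\partial_i\psi].\tag{9}$$

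Let $\mathcal H_t$ be the space of $(M+W)\times(M+W)$ matrices whose entries are combinations of Hermite polynomials in $z$ of total degree exactly $t$. Use the inner product $\langle F,F'\rangle=\mathbb E\operatorname{tr}F^TF'$. These spaces are mutually orthogonal, $\delta_i$ maps $\mathcal H_t$ into $\mathcal H_{t+1}$, and $\sum_i\|\partial_iF\|^2=t\|F\|^2$ on $\mathcal H_t$. Define the commuting operators
$$\mathcal LF=\sum_iJ_i\,\delta_iF,\qquad\mathcal L'F=(\mathcal LF^T)^T .$$

We claim three estimates. Here $F,F'\in\mathcal H_t$ and $P$ is a constant matrix. The matrix $F''\in\mathcal H_{t+1}$ has the form $\xi\,\psi(z)^T$ for a constant vector $\xi$.
$$|\langle P\mathcal LF,\mathcal LF'\rangle-\langle\mathcal T(P)F,F'\rangle|\le t\nu^2\|P\|\|F\|\|F'\|,\tag{10}$$
$$|\langle P\mathcal LF,F''\rangle|\le\sqrt{t+1}\,\nu\|P\|\|F\|\|F''\|,\tag{11}$$
$$\mathbb E(\operatorname{tr}\mathcal LF)^2\le(t+1)\nu^2\|F\|^2.\tag{12}$$

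By (9), the difference in (10) is a sum over corresponding columns $\phi,\phi'$ of $F,F'$. Each term is the expectation of
$$\sum_{i,j}(J_j\partial_i\phi')^TPJ_i\partial_j\phi=\sum_{a,b,c}\Big(\sum_i(PJ_i)_{ab}\,\partial_i\phi'_c\Big)\Big(\sum_j(J_j)_{ac}\,\partial_j\phi_b\Big).$$
By Cauchy–Schwarz and (8), this is at most $\nu^2\|P\|\|\nabla\phi'\|_F\|\nabla\phi\|_F$ in absolute value. Summing over columns gives (10).

The inner product in (11) equals
$$\sum_c\mathbb E\Big[\xi^TP\Big(\sum_i\partial_i\psi_c\,J_i\Big)Fe_c\Big],$$
and (8) bounds it in the same way.

For (12), write $\operatorname{tr}\mathcal LF=\sum_i\delta_i\operatorname{tr}(J_iF)$. By (9) and Cauchy–Schwarz, its second moment is at most $(t+1)\sum_i\mathbb E(\operatorname{tr}J_iF)^2$. Now apply (8).

Estimate (10) also shows that $\mathcal L$ and $\mathcal L'$ have norm $O(1)$ on $\mathcal H_t$ for $t\le2d$.

Next, for unit vectors $\xi,\zeta$ put $C_{kl}(\xi,\zeta)=\mathcal L^k\mathcal L'^{\,l}(\xi\zeta^T)$. For $k,l,k',l'\le d$ and $\|P\|,\|P'\|\le1$, we claim that
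$$\big\langle PC_{kl}(\xi,\zeta)P'^T,\ C_{k'l'}(\xi',\zeta')\big\rangle=\mathbf 1_{k=k',\,l=l'}\,\big(\xi'^T\mathcal T^k(P)\xi\big)\big(\zeta'^T\mathcal T^l(P')\zeta\big)+O(\nu).\tag{13}$$
The left side vanishes unless $k+l=k'+l'$, so assume this. Right multiplication commutes with $\mathcal L$, so (10) can be applied $\min(k,k')$ times.

If $k\ne k'$, one argument then still begins with $\mathcal L$, while the other has the form of $F''$. Estimate (11) gives $O(\nu)$. If $k=k'$, then $l=l'$. Transposing and applying (10) another $l$ times gives (13).

*Step 3: integration by parts.* For a polynomial matrix $C(z)$, let
$$\chi(C)=w^TCw-\operatorname{tr}C .$$
We have $\nabla_wY_i=A_iw$ and $\partial_jY_i=\mathbf 1_{i=j}$. Let $\varphi$ be smooth and compactly supported. Integrating by parts first in $w$ and then in $z$ gives
$$\mathbb E[\varphi(Y)\chi(\Gamma C)]=\sum_i\mathbb E\Big[\frac{\partial\varphi}{\partial Y_i}\,w^TA_i\Gamma Cw\Big]=\mathbb E[\varphi(Y)\,w^T(\mathcal LC)w].$$
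Since $C=QC+\Gamma C$, it follows that
$$\mathbb E[\chi(C)\mid Y]=\mathbb E[\chi(QC)+\chi(\mathcal LC)+\operatorname{tr}\mathcal LC\mid Y].\tag{14}$$
Because $\chi(C)=\chi(C^T)$, the same identity holds with $CQ$ and $\mathcal L'C$ in place of $QC$ and $\mathcal LC$.

Fix $m\le M<n$, so that $w_mw_n=\chi(e_me_n^T)$. Apply (14) $d$ times, each time to the term that begins with $\mathcal L$. Then apply the transposed identity $d$ times to each resulting $\chi$ term. This yields
$$\mathbb E[w_mw_n\mid Y]=\mathbb E[\chi(\tilde C)+e(z)\mid Y],\qquad\tilde C=\sum_{k,l=0}^dP_k\,C_{kl}(e_m,e_n)\,P_l .$$
The function $e(z)$ collects the trace terms, and $\mathbb E\,e^2=O(\nu^2)$ by (12).

The transpose $\tilde C^T$ is given by the same sum with $m$ and $n$ exchanged. The formula for the variance of a Gaussian quadratic form, together with (13), gives
$$\mathbb E\chi(\tilde C)^2=\|\tilde C\|^2+\langle\tilde C,\tilde C^T\rangle=\Sigma_{mm}\Sigma_{nn}+\Sigma_{mn}^2+O(\nu).$$
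Here $\Sigma_{mn}=0$, because $\Sigma$ is block diagonal.

*Step 4: summing.* Carry out this construction for every source. Given $z$, the variables $\chi(\tilde C)$ of different sources are independent and centered. Conditional expectation is a contraction in $L^2$. Summing over the entries of $X$ and using (7), we get
$$\frac1{MW}\mathbb E\|\mathbb E[X\mid Y]\|_F^2\le\sum_r\lambda_r(\bar x_r+\eta_d)(\bar y_r+\eta_d)+O(1/\sigma).$$
The left side equals $\sum_r\lambda_r-D$. Let $\sigma\to\infty$ and then $d\to\infty$. ∎

### B. Accuracy of the three-branch sampler

**Lemma 2.** *Under (1), the three-branch sampler satisfies*
$$\limsup D\le\sum_r\lambda_r\big(1-x(\lambda_r)y(\lambda_r)\big),$$
*where $x,y$ solve (2).*

*Proof.* Error terms in this proof are in probability. Write $x_r=x(\lambda_r)$ and $y_r=y(\lambda_r)$. We first assume that
$$(1-x_r)(1-y_r)\lambda_r\lambda_s\theta^2\ne\gamma\qquad\text{for all }r,s.\tag{15}$$

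*The sketches.* Let $U_0$ be the first $\Delta$ rows of $U$ and $V_0$ the first $\Omega$ rows of $V$. Given $V_0$, the rows of $H_1$ are i.i.d. Gaussian, and there are many more than $\Omega$ of them. Hence, in operator norm,
$$\frac{H_1^TH_1}{M\Omega}=\frac{V_0\Lambda V_0^T}\Omega+\frac{\sigma^2}\Omega I+o(1),\qquad\frac{V_0^TV_0}\Omega=I+o(1).$$
By the Davis–Kahan theorem, $\hat V_0=V_0O+o(\sigma)$ for an orthogonal $O$ that commutes with $\Lambda$. In the same way, $\hat U_0=U_0O'+o(\sigma)$ before the rotation in step 1.

Both estimates are independent of the noise in $H_0$. Therefore
$$\frac{\hat U_0^TH_0\hat V_0}{\Delta\Omega}=\Lambda^{1/2}O'^TO+o(1).$$
After the rotation, $\hat U_0=U_0O+o(\sigma)$.

Since $\|H_1\|$ and $\|H_2\|$ are $O(\sigma\sqrt W)$, the matrices $\tilde UO^T$ and $\tilde VO^T$ are within $o(\sqrt W)$ of the matrices with columns
$$\frac{\lambda_r\alpha}\gamma u_r+\sqrt{\frac{\lambda_r\alpha}\gamma}\,z_r,\qquad\lambda_r\beta\,v_r+\sqrt{\lambda_r\beta}\,z'_r.\tag{16}$$
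Here $u_r,v_r$ are restricted to the rows and columns of $H_3$. The vector $z_r$ is the $r$th column of $G_1V_0(V_0^TV_0)^{-1/2}$, where $G_1$ is the block of $G$ in $H_1$. The vector $z'_r$ is defined likewise from $H_2$. These are independent standard Gaussian vectors, independent of $U$, $V$ and the noise in $H_3$.

Step 3 of the decoder is linear in $(\tilde U,\tilde V)$ and has bounded norm. It treats sources of equal power alike, so it commutes with $O$, which then cancels in $\hat X$. We may therefore use (16) as its input. Our goal is to show that
$$\frac{U^T\hat U}M,\ \frac{\hat U^T\hat U}M\to\operatorname{diag}(x_r),\qquad\frac{V^T\hat V}W,\ \frac{\hat V^T\hat V}W\to\operatorname{diag}(y_r).\tag{17}$$
For $\theta=0$, this is the law of large numbers.

*One tile.* Let $\theta>0$. Fix a tile and a source $r$, and restrict all vectors to that tile. Drop the index $r$, and put
$$a=\lambda\theta/\gamma,\qquad b=\lambda\theta,\qquad g=1-x,\qquad h=1-y .$$
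Equation (2) becomes
$$1/g=p-ah,\qquad1/h=q-bg,\tag{18}$$
or equivalently
$$x/g=\lambda\alpha/\gamma+ay,\qquad y/h=\lambda\beta+bx.\tag{19}$$
Multiplying the two equations in (19) shows that $abgh<1$.

The noise part $Z$ of $\Theta$ has i.i.d. $N(0,\sigma^{-2})$ entries. Let $S$ be the inverse of the matrix in (3), with $Z$ in place of $\Theta$. We use two standard facts [4].

- The norm satisfies $\sqrt\lambda\|Z\|\to\sqrt a+\sqrt b$.
- Suppose $pq>(\sqrt a+\sqrt b)^2$. By the Marchenko–Pastur law, the normalized traces of the two diagonal blocks of $S$ converge, together with their derivatives in $p$. The limit is the positive solution of (18) with $abg^2h^2<1$.

We have $pq>(1+a)(1+b)\ge(\sqrt a+\sqrt b)^2$. So $\|S\|=O(1)$, and the limiting traces are our $g$ and $h$.

The vectors $u_s,v_s,z_s,z'_s$ are independent of $S$. A bilinear form in two different ones, with matrix $S$ or any other bounded function of $Z$, is therefore $o(\sigma^2)$. A quadratic form in one of them equals the trace of the corresponding block up to $o(\sigma^2)$.

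The matrix in (3) differs from $S^{-1}$ by a matrix of rank at most $2R$. Put $\xi_s=u_s^T\hat u/K$ and $\zeta_s=v_s^T\hat v/L$. Moving the low-rank part of (3) to the right side gives a system of size $2R$ for these numbers. It converges to
$$\xi_s=g\Big(\frac{\lambda\alpha}\gamma\mathbf 1_{s=r}+\frac{\theta\sqrt{\lambda\lambda_s}}\gamma\,\zeta_s\Big),\qquad\zeta_s=h\Big(\lambda\beta\,\mathbf 1_{s=r}+\theta\sqrt{\lambda\lambda_s}\,\xi_s\Big).$$
By (15), this system is nonsingular. By (19), its solution is $(\xi_s,\zeta_s)=(x,y)\mathbf 1_{s=r}$. The Woodbury identity shows that the inverse in (3) has norm below a fixed $C_0$ with probability tending to one. Consequently
$$\binom{\hat u}{\hat v}=S\binom{(x/g)\,u+\sqrt{\lambda\alpha/\gamma}\,z}{(y/h)\,v+\sqrt{\lambda\beta}\,z'}+o(\sigma).\tag{20}$$
In particular, the estimates of different sources are asymptotically orthogonal.

It remains to compute norms. We have $S\operatorname{diag}(I,0)S=-\partial_pS$. Differentiating (18) gives
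$$-\partial_pg=g^2/\kappa,\qquad-\partial_ph=bg^2h^2/\kappa,\qquad\kappa=1-abg^2h^2 .$$
Using (20), $L/K\to a/b$, and then (19), we obtain
$$\frac{|\hat u|^2}K\to\frac{x^2+g^2\lambda\alpha/\gamma+ag^2(y^2+h^2\lambda\beta)}\kappa=\frac{(x-ayg^2)+ag^2(y-bxh^2)}\kappa=x .$$
Symmetrically, $|\hat v|^2/L\to y$.

*All tiles.* These normalized inner products have the same law on every tile. The cutoff $C_0$ makes them uniformly integrable. So they converge in $L^1$, and so do their averages over the tiles. This proves (17), and hence
$$\frac{\|\hat X-X\|_F^2}{MW}\to\sum_r\lambda_r(1-x_ry_r).$$
Projecting $\hat X$ onto the Frobenius ball of radius $2(MW\sum_r\lambda_r)^{1/2}$ turns this into convergence in mean.

Finally, $(1-x_r)(1-y_r)$ is strictly decreasing in $\alpha$. So (15) fails for only finitely many values of $\alpha$. If it fails, discard columns to replace $\alpha$ by some $\alpha'<\alpha$ for which it holds, and let $\alpha'\uparrow\alpha$. ∎

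### C. Proof of Theorem 2

Work along the subsequence and in the bases of Section V. Apply Lemma 1 with all powers equal to $\lambda$.

Since $Q_u,Q_v\preceq I$, equation (6) gives
$$Q_u\preceq f\big(\epsilon I+\lambda\mathcal S_u(I)\big),\qquad Q_v\preceq f\big(\epsilon I+\lambda\mathcal S_v(I)\big).$$
Both right sides are diagonal. Substitute the second into (6) and use $f(s)\le s$. This gives two bounds on each diagonal entry:
$$Q_u[m,m]\le f(\epsilon+\lambda d_m),\qquad Q_u[m,m]\le\epsilon+\lambda\sum_np_{mn}f(\epsilon+\lambda d'_n).\tag{21}$$

Fix $t>0$. At most $N/(\sigma^2t)$ rows have $d_m>t$, and for these we use $Q_u[m,m]\le1$. Sum (21) over the other rows, applying Jensen's inequality to the first bound.

The set $\{d\le t\}$ is closed, and its $\pi$-measure is at most $\tau-\beta$. The function $\mathbf 1_{d\le t}f(\epsilon+\lambda d')$ is upper semicontinuous. Weak convergence, followed by $t\to\infty$, therefore gives
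$$\limsup\bar x\le\min\Big\{f\Big(\epsilon+\frac{\lambda(\tau-\beta)}\gamma\Big),\ \ \epsilon+\frac\lambda\gamma\int_{d<\infty}f(\epsilon+\lambda d')\,d\pi\Big\}.$$
The symmetric bound holds for $\bar y$. Letting $\epsilon\to0$, we obtain
$$\rho(\lambda)\le f\big(\lambda(\tau-\beta)/\gamma\big)\,f\big(\lambda(\tau-\alpha)\big),$$
$$\rho(\lambda)\le\frac{\lambda^2}\gamma\int_{d<\infty}f(\lambda d')\,d\pi\int_{d'<\infty}f(\lambda d)\,d\pi .$$
The first bound gives the second inequality in (5). As $\lambda\to0$, the two integrals tend to $\alpha$ and $\beta$ by dominated convergence. This gives the first inequality in (5).

For the three-branch sampler, Lemma 2 gives $\rho\ge xy$. By (2), $x\sim\lambda\alpha/\gamma$ and $y\sim\lambda\beta$ as $\lambda\to0$. As $\lambda\to\infty$,
$$1-x\sim\frac\gamma{\lambda(\alpha+\theta)},\qquad1-y\sim\frac1{\lambda(\beta+\theta)} .$$
So both inequalities in (5) are equalities. ∎

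### D. Proof of Theorem 1

*Universality.* Apply Lemma 1 to a competitor of rate 1, and fix a source of power $\lambda$. By (6),
$$\operatorname{tr}[Q_u(I-Q_u)^{-1}]=\epsilon M+\lambda\operatorname{tr}[Q_v\mathcal S_v(I)],$$
$$\operatorname{tr}Q_v=\operatorname{tr}\big[(I-Q_v)(\epsilon I+\lambda\mathcal S_v(Q_u))\big]\le\epsilon W+\lambda\operatorname{tr}[(I-Q_v)\mathcal S_v(I)].$$
Add these, and use $\operatorname{tr}\mathcal S_v(I)=N/\sigma^2$ and the convexity of $s/(1-s)$. Then repeat with $u$ and $v$ exchanged. With $\lambda'=\lambda+\epsilon(1+\gamma)$, every limit point $(\bar x,\bar y)$ satisfies
$$\frac{\gamma\bar x}{1-\bar x}+\bar y\le\lambda',\qquad\frac{\bar y}{1-\bar y}+\gamma\bar x\le\lambda'.\tag{22}$$

Let $(x,y)$ solve (2) at power $\lambda'$ with $\alpha=\beta=\theta=\frac12$. That is,
$$\frac{\gamma x}{1-x}=\frac{\lambda'(1+y)}2,\qquad\frac y{1-y}=\frac{\lambda'(1+x)}2 .$$
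We claim that $\bar x\bar y\le xy$. If not, then $\bar x>x$ or $\bar y>y$.

Suppose $\bar x=tx$ with $t>1$. Then $\bar y>y/t\ge\lambda'(1-y)/(2t)$, so
$$\frac{\gamma\bar x}{1-\bar x}+\bar y>\frac{\lambda'}2\Big(t(1+y)+\frac{1-y}t\Big)\ge\frac{\lambda'}2\Big(t+\frac1t\Big)\ge\lambda' .$$
This contradicts (22).

Suppose instead that $\bar y=ty$ with $t>1$. Then $\gamma\bar x>\gamma x/t\ge\lambda'(1-x)/(2t)$, and the same computation contradicts the second inequality in (22).

Letting $\epsilon\to0$, we find that every competitor has
$$\liminf D\ge\sum_r\lambda_r\big(1-x(\lambda_r)y(\lambda_r)\big).$$
Together with Lemma 2, this proves (a).

Inequalities (22) also give $\bar x\le f(\lambda'/\gamma)$ and $\bar y\le f(\lambda')$. These values solve (2) for the sampler $(1,1,0)$, which is therefore universal.

*Lower bounds.* Let $\mathcal A$ be universal, with rate $\tau$ and parameters $\alpha,\beta$. Compare it with the sampler $(\frac12,\frac12,0)$ as $\lambda\to0$. Compare it with the sampler $(\eta,\eta,1-2\eta)$ as $\lambda\to\infty$, and then let $\eta\to0$. Theorem 2 gives
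$$4\alpha\beta\ge1,\qquad\frac\gamma{\tau-\beta}+\frac1{\tau-\alpha}\le1+\gamma.\tag{23}$$
By Cauchy–Schwarz, the second inequality implies
$$2\tau-\alpha-\beta\ge\frac{(1+\sqrt\gamma)^2}{1+\gamma}=1+\frac{2\sqrt\gamma}{1+\gamma}.$$

For a two-branch sampler the left side equals $\tau$, which completes (c). In general, the first inequality in (23) gives $\alpha+\beta\ge1$, so $\tau\ge1+\sqrt\gamma/(1+\gamma)$.

Finally, put $s=\tau-\min(\alpha,\beta)$. Both denominators in (23) are at most $s$, so $s\ge1$. Also $s\ge\max(\alpha,\beta)$, so $\min(\alpha,\beta)\ge1/(4s)$. Hence $\tau\ge s+1/(4s)\ge5/4$, which completes (b). ∎

## VIII. Related Work and Contribution

Recovery from a row sketch and a column sketch comes from randomized linear algebra [5]. Ma, Stöger and Zhu [6] bound its error under noise, and Epperly and Webber [7] give sharp error bounds for the generalized Nyström method. These results concern particular algorithms. Li and Woodruff [8] prove lower bounds for arbitrary linear sketches using spiked Gaussian matrices, up to constant factors. The samplers compared in Theorem 1 differ only by constant factors.

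Equations such as (2) are the state evolution of low-rank estimation [9], [10]. Exact error formulas are known for independent noise with a variance profile, notably from Behne and Reeves [11] and Guionnet et al. [12]. Zhang and Mondelli [13] treat noise with Kronecker covariance. De and Kunisky [14] prove detection lower bounds for general variance profiles. Hong et al. [15] optimize a sampling budget over data sources of different quality for weighted PCA.

The closest of these is [11], which also allows Gaussian side information. System (3) is the fixed-point equation of approximate message passing with a linear denoiser in that setting, and the tile calculation is a form of that known analysis.

Lemma 1 belongs to the family of generalized Bayesian Cramér–Rao bounds [16]. The idea of bounding a correlation by an explicit dual vector, built from orthogonal polynomials in the underlying independent variables, is used by Sohn and Wein [17]. The principle behind (10) is that crossing terms are negligible when the covariance of the entries has small norm. It is central to the work of Bandeira, Boedihardjo and van Handel [18].

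Our contribution is the trade-off (5) over all linear samplers, the universal three-branch sampler, and the constant $3/2$. We are not aware of an earlier sharp comparison of samplers across all source powers.

The results are limited to the Gaussian model (1) and to non-adaptive samplers. The lower bounds apply to every decoder, including the least-squares decoder of [1]. The upper bounds use the decoder of Section IV, which knows $\Lambda$ and $\sigma$. For $\gamma\ne1$, Theorem 2 is still exact, but we only locate the least universal rate between the bound in Theorem 1(b) and $3/2$.
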